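\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\Lq}[1]{\big\|\,#1\,\big\|_{L^q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{The Sample Complexity of Graphical Model Selection for\\ Non-Stationary Processes That Cannot Be Decorrelated}
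\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the conditional independence graph of a well-conditioned $p$-variate Gaussian process can be learned from one realization of length $N$, if the samples are both correlated and non-stationary. The temporal structure is described by an arbitrary $D$-dimensional linear space of $N\times N$ matrices that contains the blocks of the precision matrix. We assume no decorrelating transform, no independent blocks and no decay of correlations. The space only has to satisfy an underspread condition, which for graphs of degree $s$ allows $D$ to be of order $N/(s\log^2N)$. For every such space, recovery is possible if and only if the minimum connection strength $\rho^2$ satisfies
\[
N\rho^2\ \gtrsim\ \log p+\sqrt{D\log p}.
\]
Thus edges can be found far below the noise level $N\rho^2\asymp D$ of parameter estimation. The result covers time-varying and periodic autoregressions and, up to one factor $\log N$, processes with underspread covariance. The main tool is an estimator for linear concentration models that remains essentially unbiased, with a dimension-free Lipschitz constant, when there are nearly as many parameters as observations.
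\end{abstract}

\section{Introduction}

The conditional independence graph (CIG) of a multivariate time series joins two component series if they remain dependent given all the others \cite{Dahlhaus}. Graphical model selection (GMS) is the problem of finding this graph from data. Often there is only one recording, its samples are correlated, and their statistics drift. We ask how long that recording has to be.

For i.i.d.\ Gaussian samples, the required size grows as $\rho^{-2}\log p$ for bounded degree, where $p$ is the number of components and $\rho$ is the strength of the weakest edge \cite{WWR,MVL}. Lower bounds and methods for stationary series appear in \cite{HJG,Jung,Tugnait}. Basu and Subba Rao \cite{BSR} define graphs of non-stationary series through the inverse covariance operator, and propose a regression method for the locally stationary case.

Our starting point is the work of Tran, Abramenko and Jung \cite{TAJ}. They consider $N$ independent samples in $D$ blocks of length $L$, with a different covariance matrix in each block. They show that $N\asymp\rho^{-2}\log p$ samples are necessary and sufficient, provided that $\rho^2\gtrsim1/L$. Their motivation is that cyclostationary, locally stationary and underspread processes resemble this model after a decorrelating transform.

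This leaves two obstacles between the theorem and the processes that motivate it. First, for a process that is both correlated and time-varying, the transform is only approximate. Delays and modulations do not commute, so no basis diagonalizes both, and a weak edge can be smaller than the approximation error. Second, the proviso $\rho^2\gtrsim1/L$ reads $N\rho^2\gtrsim D$. It asks each edge to exceed the error made in estimating its $D$ parameters. For a given speed of variation, no amount of data removes this floor.

Analyses based on estimation error meet the same floor, for example the single-sample theory of Ising models with linear structure \cite{DDDK}. Ren, Kang, Fan and Lv \cite{RKFL} test an edge at the smaller scale $\sqrt D$. They need independent blocks with $L\gg s^2(D+\log p)^2$, where $s$ is the degree, and this forces $D\ll N^{1/3}$.

\medskip\noindent{\bf Contribution.}
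We remove both obstacles. We let the blocks of the precision matrix range over any linear space $\cV$ of matrices, of dimension $D$. We attach to $\cV$ a number $\sigma$, its \emph{spread}, which equals $1/L$ for the block model and the delay--Doppler area for underspread processes. If $s\sigma\log^2N$ is small, the threshold for GMS is
\begin{equation}\label{eq:law}
N\rho^2\asymp\log p+\sqrt{D\log p}.
\end{equation}
The upper bound (Theorem~\ref{thm:main}) and the lower bound (Theorem~\ref{thm:lower}) both hold for each individual space $\cV$. The threshold therefore depends on the temporal model only through its dimension, and it does not involve the degree. Without a condition on the spread, \eqref{eq:law} is false (Proposition~\ref{prop:spread}). We know of no earlier bound below $N\rho^2\asymp D$ for a general linear model of correlated, non-stationary samples.

To go below that level, one must eliminate up to $N/\log^2N$ nuisance parameters with almost no bias, and there is no Wishart distribution to rely on. We use integration by parts, as in Hudson's identity \cite{Hudson}, the Malliavin calculus \cite{Nualart} and score matching \cite{Hyv}. Forbes and Lauritzen \cite{FL} analyze score matching for linear concentration models of fixed dimension. Our new step is to prove that the resulting unbiased estimator is Lipschitz with a constant that does not depend on the dimension (Proposition~\ref{prop:key}).

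We select neighborhoods by pairwise comparisons, following the idea of selection by tests \cite{Birge} and the enlarged neighborhoods of \cite{MVL}. We count competing neighborhoods as in \cite{Wainwright,TAJ}. The lower bound uses the $\chi^2$ method of \cite{IS}. Like \cite{TAJ}, we place no limit on computation.

\medskip\noindent{\bf Outline.}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:method} presents the method and the results. Sections~\ref{sec:proof} and~\ref{sec:lower} contain the proofs, and the Appendix states the standard facts they use.

\paragraph*{Notation.}
We write $|\cdot|$ for Euclidean length or cardinality, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the inner product $\langle A,B\rangle=\tr A^TB$. The same two norms are used for linear maps between such spaces, and $*$ denotes the adjoint. The standard basis vectors are $e_n$, and $\dd f[h]$ is the derivative of $f$ in the direction $h$. The constants in $\lesssim$ and $O(\cdot)$ depend only on the eigenvalue bound in force, which is called $\beta$ or $\kappa$. Throughout, $N,p\ge2$ and $s\ge1$.

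\section{Problem Formulation}\label{sec:problem}

We observe $p$ component series $x_i=(x_i[1],\dots,x_i[N])^T$. The stacked vector $x\in\R^{pN}$ is zero-mean Gaussian with covariance $C$. Its precision matrix $K=C^{-1}$ consists of $N\times N$ blocks $K_{ij}$.

A \emph{temporal model} is a linear space $\cV\subset\R^{N\times N}$ that contains $I$ and is closed under transposition. If $A_1,\dots,A_D$ is an orthonormal basis of $\cV$, its \emph{spread} is
\begin{equation}\label{eq:spread}
\sigma:=\Big\|\sum_{a=1}^DA_aA_a^T\Big\|=\Big\|\sum_{a=1}^DA_a^TA_a\Big\|.
\end{equation}
The sums do not depend on the basis. They are equal because the $A_a^T$ also form an orthonormal basis. Taking traces gives $\sigma\ge D/N$, and equality holds in all of the following examples.

\medskip\noindent{\bf Block-Wise I.I.D.\ Samples.}
The model of \cite{TAJ} says that each $K_{ij}$ is diagonal and constant on blocks of length $L$. Here $D=N/L$ and $\sigma=1/L$.

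\medskip\noindent{\bf Underspread Processes.}
Define the time-frequency shifts $(W_{k,l}u)[n]=e^{2\pi\mathrm iln/N}u[n-k]$, with indices modulo $N$. Let $\Lambda\subset\mathbb Z_N^2$ contain the origin and be invariant under $(k,l)\mapsto(\pm k,\pm l)$. Let $\cV_\Lambda$ consist of the real matrices in the complex span of $\{W_{k,l}:(k,l)\in\Lambda\}$. That span is the complexification of $\cV_\Lambda$, and the matrices $W_{k,l}/\sqrt N$ form an orthonormal basis of it. Hence
\[
D=|\Lambda|,\qquad\sigma=|\Lambda|/N,
\]
which is the usual delay--Doppler area \cite{MH}. The expected ambiguity function of the process is supported on $\Lambda$ exactly when all $C_{ij}\in\cV_\Lambda$. If $\Lambda$ contains $(1,0)$ and $(0,1)$, then $\cV_\Lambda$ generates the full matrix algebra, so no change of basis even block-diagonalizes it.

\medskip\noindent{\bf Time-Varying and Periodic Autoregressions.}
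Consider a vector autoregression of order $k_0$, with time taken modulo $N$. Suppose that its innovation covariance is constant and its coefficients are trigonometric polynomials of degree $l_0$ in $n/N$ (cf.\ \cite{JMH}). Then $K_{ij}\in\cV_\Lambda$ with $\Lambda=\{|k|\le k_0,\ |l|\le2l_0\}$. If instead the coefficients and the innovation covariance have a period $n_0$ dividing $N$, one can take $\Lambda=\{|k|\le k_0,\ l\in(N/n_0)\mathbb Z\}$.

\medskip\noindent{\bf Conditional Independence Graph.}
The CIG $\cG$ has an edge $\{i,j\}$ if and only if $K_{ij}\ne0$. We write $\cN(i)$ for the neighborhood of node $i$. The connection strength is
\[
\rho_{ij}^2:=\|K_{ii}^{-1}K_{ij}\|_F^2/N .
\]
For diagonal blocks this is the average connection strength of \cite{TAJ}. Our first three assumptions correspond to theirs.

\begin{assumption}\label{a1}
$\rho_{ij}^2\ge\rho^2$ whenever $j\in\cN(i)$.
\end{assumption}
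\begin{assumption}\label{a2}
$|\cN(i)|\le s$ for every node $i$.
\end{assumption}
\begin{assumption}\label{a3}
$I\preceq C\preceq\beta I$.
\end{assumption}

The fourth assumption replaces the block model, and it allows a modelling error $\delta\ge0$.

\begin{assumption}\label{a4}
For every node $i$ there are matrices $K^\circ_{ij}\in\cV$, $j\in\cN(i)\cup\{i\}$, with $K_{ii}^\circ$ symmetric, such that
\[
K_{ii}^\circ\succeq I/(2\beta),\qquad\big\|[K^\circ_{ij}]_j\big\|\le2,\qquad\sum_j\|K_{ij}-K^\circ_{ij}\|_F^2\le\delta^2 .
\]
Here $[K^\circ_{ij}]_j$ is the block row formed by these matrices.
\end{assumption}

Under Assumption~\ref{a3}, the case $\delta=0$ simply says that all $K_{ij}\in\cV$. A positive $\delta$ accommodates end effects. For instance, starting one of the above autoregressions from zero changes at most $2k_0$ rows in each block row of $K$. If both versions obey Assumption~\ref{a3}, we may take $\delta^2=2k_0$.

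\section{Neighborhood Selection by Unbiased Energy Estimates}\label{sec:method}

We first estimate the energies $\|K_{ij}\|_F^2$ when a superset of $\cN(i)$ is given. Fix $m$, and let
\[
\cH:=\{[X_1\ \cdots\ X_m]:X_j\in\cV\}\subset\R^{N\times mN}.
\]
Placing one $A_a$ in one of the $m$ positions gives an orthonormal basis $(B_\alpha)$ of $\cH$. Let $y\in\R^{mN}$ be zero-mean Gaussian with covariance $\Sigma$, and suppose that
\begin{equation}\label{eq:local}
\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad\Theta_*:=\text{first block row of }\Sigma^{-1}\ \in\ \cH .
\end{equation}
For $\delta=0$, this holds if $y$ consists of $x_i$ followed by any $m-1$ components that include all its neighbors. In that case $\Theta_*=[K_{ij}]_j$.

Define $G_y:\cH\to\R^N$ by $G_yB=By$. Where $G_y$ is injective, put
\[
\Gamma:=G_y^*G_y,\qquad V:=G_y\Gamma^{-1},\qquad v_\alpha:=VB_\alpha\in\R^N .
\]
Since $V^*G_y$ is the identity, $\langle v_\alpha,\Theta_*y\rangle=\langle B_\alpha,\Theta_*\rangle$ does not depend on $y$. Let $\dv$ denote the divergence in the first $N$ coordinates of $y$. In these coordinates the log-density has gradient $-\Theta_*y$. Integration by parts therefore gives
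\begin{equation}\label{eq:stein}
\E\,\dv(fv_\alpha)=\langle B_\alpha,\Theta_*\rangle\,\E f
\end{equation}
for every Lipschitz function $f$ with compact support in the set where $G_y$ is injective.

The operation $f\mapsto\dv(fv_\alpha)$ thus multiplies an expectation by one unknown parameter, whatever the other parameters are. We apply it once and twice to $f=1$:
\begin{equation}\label{eq:est}
\hat\theta_\alpha:=\dv v_\alpha,\qquad\hT:=\sum_\alpha\hat\theta_\alpha B_\alpha,\qquad\widehat S_\cU:=\sum_{\alpha\in\cU}\dv(\hat\theta_\alpha v_\alpha).
\end{equation}
Here $\cU\subset\{1,\dots,m\}$, and $\alpha\in\cU$ means that $B_\alpha$ sits in a position in $\cU$. Let $Q$ be the orthogonal projection of $\cH$ onto these positions. Then $\widehat S_\cU$ estimates the energy $S_\cU:=\|Q\Theta_*\|_F^2$. In the block model, $\hT$ reduces to the first row of the classical unbiased estimator $(L-m-1)(Y^TY)^{-1}$, where $Y$ is the $L\times m$ data matrix of a block.

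For a general $\cV$ we modify these statistics on a set of small probability.

\begin{proposition}\label{prop:key}
For each $\kappa\ge1$ there is a $c_*>0$ with the following property. If $m\sigma\log^2N\le c_*$, there are maps $\tT:\R^{mN}\to\cH$ and $\widetilde S_\cU:\R^{mN}\to\R$, determined by $\cV,m,\kappa$ and $\cU$, such that for every $y$ obeying \eqref{eq:local}:
\begin{enumerate}
\item[(a)] $\tT(y)=\hT(y)$ and $\widetilde S_\cU(y)=\widehat S_\cU(y)$, except with probability $O(N^{-10})$;
\item[(b)] $\|\E\tT(y)-\Theta_*\|_F\lesssim N^{-9}$, and $\|\tT(z)-\tT(z')\|_F\lesssim|z-z'|$ for all $z,z'$;
\item[(c)] for every $u\ge1$, with probability at least $1-4e^{-u}$,
\[
\sup_{|z-y|\le\sqrt u}\big|\widetilde S_\cU(z)-S_\cU\big|\ \lesssim\ u+\sqrt{u\,|\cU|D}+\sqrt{u\,S_\cU}.
\]
\end{enumerate}
\end{proposition}

The bound in (c) is the one available in a Gaussian location model of dimension $|\cU|D$ with no nuisance parameters.

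We now select the neighborhood of a node $i$. The candidates are the sets $\cT\subset\{1,\dots,p\}\setminus\{i\}$ with $|\cT|\le s$. For two candidates, let $y$ consist of $x_i$ and the components in $\cT\cup\cT'$. Let $S(\cT,\cT')$ be the value of $\widetilde S_\cU(y)$ for the positions $\cU$ of $\cT\setminus\cT'$, with $\kappa$ a suitable function of $\beta$. Given a penalty $\lambda>0$, we say that $\cT$ \emph{beats} $\cT'$ if
\begin{equation}\label{eq:duel}
S(\cT,\cT')-\lambda|\cT|\ >\ S(\cT',\cT)-\lambda|\cT'| .
\end{equation}
At most one candidate beats all the others. We call it $\widehat\cN(i)$, and put $\widehat\cN(i)=\emptyset$ if there is none. The estimate $\widehat\cG$ joins each $i$ to the nodes in $\widehat\cN(i)$. Every comparison that involves the true neighborhood uses a superset of $\cN(i)$, and only these comparisons have to be analyzed.

\begin{theorem}\label{thm:main}
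For each $\beta\ge1$ there are constants $c_0,c_1,c_2>0$ with the following property. Let $\cV$ be a temporal model with dimension $D$ and spread $\sigma$, where
\begin{equation}\label{eq:under}
s\,\sigma\log^2N\le c_0 .
\end{equation}
Let $\eta\in(0,1)$, $t:=\log(p/\eta)+\delta^2$ and $\lambda:=c_2(t+\sqrt{Dt})$. If a process obeys Assumptions~\ref{a1}--\ref{a4} and
\begin{equation}\label{eq:suff}
N\rho^2\ge c_1\big(t+\sqrt{Dt}\big),
\end{equation}
then $\Pr\{\widehat\cG\ne\cG\}\le\eta$.
\end{theorem}

Condition \eqref{eq:under} involves neither $p$ nor $\rho$, and the method does not need to know $\rho$. The next theorem shows that \eqref{eq:suff} has the right order for every such $\cV$.

\begin{theorem}\label{thm:lower}
Let $\beta>1$ and $b:=\min\{\frac14,\frac{\beta-1}{\beta+1}\}$. Let $0<\rho\le b$, and let $\cV$ be a temporal model with $2\sigma\log(4N)\le b^2$. If
\[
N\rho^2\le\tfrac18\big(\log p+\sqrt{D\log p}\big),
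\]
then every GMS method errs with probability at least $\frac12-p^{-1/4}$ on some process that obeys Assumptions~\ref{a1}--\ref{a4} with $s=1$ and $\delta=0$. The same is true if Assumption~\ref{a4} is replaced by the condition that all $C_{ij}\in\cV$.
\end{theorem}

For $\delta=0$, fixed $\eta<1/2$ and $p$ larger than a constant, the two theorems give \eqref{eq:law}. When $D=\sigma N$, as in all the examples of Section~\ref{sec:problem}, the threshold can be written as
\begin{equation}\label{eq:samples}
N\asymp\Big(\frac1{\rho^2}+\frac{\sigma}{\rho^4}\Big)\log p .
\end{equation}
So non-stationarity costs only a constant factor while $\rho^2\gtrsim\sigma$, and a factor $\sigma/\rho^2$ for weaker edges. In the block model, the first regime is the one covered by \cite{TAJ}. Their bound $N\asymp\rho^{-2}\log p$ fails in the second regime, but the graph can still be recovered.

Underspread processes are usually defined through the covariance. For them we obtain the threshold up to one logarithm.

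\begin{corollary}\label{cor:cov}
Let $\Lambda=\{|k|\le k_0,\ |l|\le l_0\}$ and $\sigma=|\Lambda|/N$. Consider processes that obey Assumptions~\ref{a1}--\ref{a3} and have all $C_{ij}\in\cV_\Lambda$. There are $c_0',c_1'>0$, depending only on $\beta$, such that GMS with error probability at most $\eta$ is possible whenever $s\sigma\log^4N\le c_0'$ and
\[
N\rho^2\ge c_1'\Big(\log(p/\eta)+\log N\,\sqrt{|\Lambda|\log(p/\eta)}\Big).
\]
\end{corollary}
\begin{proof}
Let $n=\lceil\beta\log N\rceil$ and $K^\circ=\beta^{-1}\sum_{k=0}^{n-1}(I-C/\beta)^k$. Then
\[
\|K-K^\circ\|=\|K(I-C/\beta)^n\|\le1/N .
\]
A product of time-frequency shifts is a multiple of a time-frequency shift. So the blocks of $K^\circ$ lie in $\cV_{\Lambda'}$, where $\Lambda'=\{|k|\le nk_0,\ |l|\le nl_0\}$ and $|\Lambda'|\le n^2|\Lambda|$. Since $\sigma\ge1/N$, a small $c_0'$ forces $N\ge2\beta$. Assumption~\ref{a4} then holds for $\cV_{\Lambda'}$ with $\delta=1$, and Theorem~\ref{thm:main} applies.
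\end{proof}

The temporal model need not be known exactly. The next corollary covers, for example, an unknown period or an unknown shape of $\Lambda$.

\begin{corollary}\label{cor:list}
Let $\cV_1,\dots,\cV_M$ be temporal models such that each sum $\cV_k+\cV_l$ has dimension at most $D$ and spread at most $\sigma$. Suppose that each node satisfies Assumption~\ref{a4} for some unknown $\cV_k$. Then there is a method for which Theorem~\ref{thm:main} holds with $t=\log(pM/\eta)+\delta^2$.
\end{corollary}

Some condition like \eqref{eq:under} is necessary, and a bound on $D/N$ cannot replace it.

\begin{proposition}\label{prop:spread}
Let $1\le n\le N$, and let $\cV$ be spanned by $I,e_1e_1^T,\dots,e_ne_n^T$, so that $D\le n+1$ and $\sigma=1$. Let $b$ be as in Theorem~\ref{thm:lower}. If $N\rho^2\le b^2n/8$, then every GMS method errs with probability at least $(1-e^{-n/8})/2$ on some process that obeys Assumptions~\ref{a1}--\ref{a4} with $s=1$ and $\delta=0$.
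\end{proposition}

We do not claim that the factor $s\log^2N$ in \eqref{eq:under} is optimal. In particular, for strong edges the theorem of \cite{TAJ} allows block lengths between $3s$ and $s\log^2N$, which Theorem~\ref{thm:main} does not. Our method also searches over all candidate sets, and $\widetilde S_\cU$ is defined by a Lipschitz extension. When $\delta=0$ and $p^{s+1}\ll N^{10}$, Proposition~\ref{prop:key}(a) shows that the explicit statistic $\widehat S_\cU$ can be used in its place.

\section{Proof of the Main Result}\label{sec:proof}

Sections~\ref{sec:cond}--\ref{sec:ext} prove Proposition~\ref{prop:key}, and Section~\ref{sec:final} deduces Theorem~\ref{thm:main}. The labels (G1)--(G5) refer to the Appendix.

Until Section~\ref{sec:final} we work under \eqref{eq:local}. Implicit constants depend on $\kappa$ but not on $c_*$, which we take as small as needed. Since $\sigma\ge D/N$, the hypothesis $m\sigma\log^2N\le c_*$ implies that $N$ is large, $m\sigma\le1$ and $mD\le N$. Put
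\[
q:=2\log N,\qquad\zeta:=\sqrt{m\sigma\log N},\qquad\text{so that }\zeta\sqrt{\log N}\le\sqrt{c_*}.
\]

\subsection{Conditioning}\label{sec:cond}

By \eqref{eq:spread}, $\sum_\alpha B_\alpha^TB_\alpha\preceq\sigma I$ and $\sum_\alpha B_\alpha B_\alpha^T\preceq m\sigma I$. The linear map $h\mapsto G_h$ therefore satisfies
\begin{equation}\label{eq:G}
\|G_h\|_F\le\sqrt\sigma\,|h|,\qquad\sum_{n=1}^{mN}G_{e_n}^*G_{e_n}=\mathrm{Id}_\cH,\qquad\sum_{n=1}^{mN}G_{e_n}G_{e_n}^*\preceq m\sigma I .
\end{equation}
For $r\in\R^N$ define the norm
\[
|r|_\cV:=\max_{A\in\cV,\ \|A\|_F\le1}|Ar|=\max_{B\in\cH,\ \|B\|_F\le1}|B^Tr| .
\]
Define also $H_r:\R^{mN}\to\cH$ by $H_rh:=G_h^*r$. Its adjoint is $B\mapsto B^Tr$, so
\begin{equation}\label{eq:H}
\|H_r\|=|r|_\cV\le\sqrt\sigma\,|r|,\qquad\|H_r\|_F\le\sqrt{m\sigma}\,|r| .
\end{equation}

Let $Z$ be a standard Gaussian element of $\cH$, independent of $y$, and let $g$ be a standard Gaussian vector in $\R^N$. Put
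\[
\gamma:=\Lq{|g|_\cV},\qquad\Psi(h):=\big(\E|Zh|_\cV^q\big)^{1/q}\quad(h\in\R^{mN}).
\]
Given $Z$, the vector $Zy$ is Gaussian with covariance at most $\kappa\|Z\|^2I$. So (G3) and (G2) give
\begin{equation}\label{eq:Z}
\Lq{\|Z\|}\lesssim\zeta,\qquad\Lq{\Psi(y)}\lesssim\zeta\gamma .
\end{equation}
For $k=2,3$ let
\[
\Omega_k:=\Big\{h\in\R^{mN}:\ \frac{\|B\|_F}{k\sqrt\kappa}\le|Bh|\le k\sqrt\kappa\,\|B\|_F\ \text{ for all }B\in\cH\Big\}.
\]
These sets are closed and symmetric about the origin. Because $I\in\cV$, every $h\in\Omega_3$ has $|h|\lesssim\sqrt{mN}\le N$. By \eqref{eq:G}, $\Omega_3$ contains all points within distance $2$ of $\Omega_2$.

Call an event \emph{negligible} if its probability is at most $N^{-10q}$. A random variable that is $O(N^{10})$ and vanishes almost surely outside a negligible event has $L^q$ norm $O(1)$. The first lemma says that $G_y$ is well conditioned; for related results on time-frequency dictionaries, see \cite{KMR}.

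\begin{lemma}\label{lem:cond}
We have $\gamma\lesssim1$. For some $c_3=c_3(\kappa)$, the events $\{y\notin\Omega_2\}$ and $\{\Psi(y)>c_3\zeta\}$ are negligible.
\end{lemma}
\begin{proof}
Since $\langle B,(\E\Gamma)B\rangle=\tr B\Sigma B^T$, the spectrum of $\E\Gamma$ lies in $[1/\kappa,\kappa]$. Also $\dd\Gamma[h]=G_y^*G_h+G_h^*G_y$. By (G1) and (G2), the moments of $\|\Gamma-\E\Gamma\|$ are bounded, up to a constant factor in $L^{q/2}$ norm, by those of $\|\sum_ng_nG_y^*G_{e_n}\|$. Here the $g_n$ are standard Gaussian and independent of $y$.

Given $y$, this Gaussian series has two variance parameters. By \eqref{eq:G}, one is at most $m\sigma\|G_y\|^2$. The other is
\[
\max_{\|B\|_F=1}\sum_{n,\alpha}\langle B_\alpha y,Be_n\rangle^2=\max_{\|B\|_F=1}\E_Z|B^TZy|^2\le\Psi(y)^2,
\]
where $B$ ranges over $\cH$. Write $\gamma':=\Lq{\|G_y\|}$. Then (G3) and \eqref{eq:Z} yield
\begin{equation}\label{eq:Gamma}
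\big\|\,\|\Gamma-\E\Gamma\|\,\big\|_{L^{q/2}}\lesssim\sqrt{\log N}\,\big(\sqrt{m\sigma}\,\gamma'+\zeta\gamma\big)\le\sqrt{c_*}\,(\gamma'+\gamma).
\end{equation}
As $\|G_y\|^2=\|\Gamma\|$, it follows that $\gamma'^2\lesssim1+\gamma'+\gamma$. In the special case $m=1$, $\Sigma=I$, we have $\gamma'=\gamma$, and so $\gamma\lesssim1$. Hence $\gamma'\lesssim1$ in general, and the left side of \eqref{eq:Gamma} is $O(\sqrt{c_*})$.

For small $c_*$, the extreme singular values of $G_y$ therefore have medians in $[1/\sqrt{2\kappa},\sqrt{2\kappa}]$. They are $\sqrt\sigma$-Lipschitz in $y$ by \eqref{eq:G}. So (G4) gives $\Pr\{y\notin\Omega_2\}\le2e^{-c/\sigma}$ for some $c=c(\kappa)>0$.

By \eqref{eq:H} and \eqref{eq:Z}, the seminorm $\Psi$ is $O(\sqrt\sigma\,\zeta)$-Lipschitz and $\E\Psi(y)\lesssim\zeta$. So (G4) gives the same bound for the second event. Finally, $2e^{-c/\sigma}\le e^{-20\log^2N}=N^{-10q}$ if $c_*$ is small.
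\end{proof}

\subsection{Deterministic Bounds}

Write $G=G_y$, and let $P:=I-VG^*$ be the projection onto the orthogonal complement of its range. Let $J\in\R^{mN\times N}$ embed $\R^N$ as the first $N$ coordinates. Let $\Pi$ be the orthogonal projection of $\R^{N\times mN}$ onto $\cH$.

On $\Omega_3$, the operators $G,\Gamma^{-1},V,P$ have spectral norm $O(1)$. They are also $O(\sqrt\sigma)$-Lipschitz in Frobenius norm on this set. This follows from \eqref{eq:G} and the identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$, and does not require convexity of $\Omega_3$. Differentiation gives
\begin{equation}\label{eq:dV}
\dd V[h]=PG_h\Gamma^{-1}-VG_h^*V,\qquad\dd P[h]=-PG_hV^*-VG_h^*P .
\end{equation}
For a linear map $X:\cH\to\R^N$ put $\cL(X):=\sum_\alpha B_\alpha J\,(XB_\alpha)\in\R^N$. Since $\sum_\alpha B_\alpha JJ^TB_\alpha^T\preceq\sigma I$, we have $|\cL(X)|\le\sqrt\sigma\,\|X\|_F$. Define
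\[
w:=\cL(V),\qquad r:=\hT y+w,\qquad F(y):=\|\hT\|+|r|_\cV .
\]
The vector $w$ is $O(\sigma)$-Lipschitz on $\Omega_3$, and it can also be written as $w=\sum_{n=1}^NG_{Je_n}V^*e_n$. By \eqref{eq:dV}, for each fixed $B\in\cH$,
\[
\dv(VB)=\sum_{n=1}^Ne_n^T\,\dd V[Je_n]B=\langle\Gamma^{-1}B,PJ^T\rangle-\langle w,VB\rangle .
\]
This gives a closed form for the estimator, and an equation that it solves:
\begin{equation}\label{eq:closed}
\hT=\Gamma^{-1}\Pi(PJ^T)-V^*w,\qquad G^*r=\Pi(PJ^T).
\end{equation}
In particular $\hT$ is an even function of $y$, and $w$ is odd. The product rule in \eqref{eq:est} gives
\[
\widehat S_\cU=\|Q\hT\|_F^2+\tau,\qquad\tau:=\tr\big(Q\,(\dd\hT)JV\big),
\]
where $\dd\hT:\R^{mN}\to\cH$ is the Jacobian. Write $D_\cU:=|\cU|D$ for the rank of $Q$.

\begin{lemma}\label{lem:det}
(i) For $y,y'\in\Omega_3$ we have $\|\hT(y)-\hT(y')\|_F\lesssim(1+F(y'))\,|y-y'|$.

(ii) Let $\cA:=\{y\in\Omega_2:F(y)\le c_4\}$, where $c_4$ depends only on $\kappa$. On $\cA$, the map $\hT$ is $O(1)$-Lipschitz, $\tau$ is $O(\sqrt{D_\cU})$-Lipschitz, and $|\tau|\lesssim D_\cU$.
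\end{lemma}
\begin{proof}
Let $h=y-y'$, and mark values at $y'$ by a prime. We have
\begin{equation}\label{eq:dr}
r-r'=G(\hT-\hT')+\hT'h+w-w' ,
\end{equation}
and $G^*r-G'^*r'=G^*(r-r')+H_{r'}h$. Subtracting the two instances of the equation in \eqref{eq:closed} thus gives
\begin{equation}\label{eq:twopoint}
\hT-\hT'=\Gamma^{-1}\big[\Pi((P-P')J^T)-H_{r'}h\big]-V^*\big(\hT'h+w-w'\big).
\end{equation}
Together with \eqref{eq:H}, this proves (i).

For (ii), call an operator-valued function on $\cA$ \emph{tame} if it has spectral norm $O(1)$ and is $O(1)$-Lipschitz in Frobenius norm. Sums, compositions and adjoints of tame functions are tame, and so are constant contractions. We know that $\Gamma^{-1},V,P$ are tame. The matrix $\hT$ is tame by (i). Then $r$ is $O(1)$-Lipschitz by \eqref{eq:dr}, so $H_r$ is tame by \eqref{eq:H}.

For operators $X,Y$ of suitable sizes, let $T_{X,Y}$ be the linear map $h\mapsto XG_hY$. Its values are operators, with the Frobenius inner product. By \eqref{eq:G} and $m\sigma\le1$,
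\[
\|T_{X,Y}\|\le\|X\|\,\|Y\|,\qquad
\|T_{X,Y}\|_F^2=\sum_n\|XG_{e_n}Y\|_F^2\le\min\big\{\|X\|_F^2\|Y\|^2,\ \|X\|^2\|Y\|_F^2\big\}.
\]
Since $T_{X,Y}$ is bilinear in $(X,Y)$, it is tame when $X$ and $Y$ are. Each term in \eqref{eq:dV} has the form $XG_hY$ or $(XG_hY)^*$. Hence the linear maps $\dd V$ and $\dd P$ are tame.

Letting $y'\to y$ in \eqref{eq:twopoint} gives
\[
\dd\hT[h]=\Gamma^{-1}\big[\Pi(\dd P[h]J^T)-H_rh\big]-V^*\big(\hT h+\cL(\dd V[h])\big).
\]
So $\dd\hT$ is tame, and therefore $(\dd\hT)JV$ is tame. The claims about $\tau$ follow from $|\tr QX|\le\min\{\sqrt{D_\cU}\,\|X\|_F,\ D_\cU\|X\|\}$.
\end{proof}

We also need crude bounds that hold on the whole interior of $\Omega_3$. Since $P$, $V$ and $\Theta_*$ have rank at most $N$, \eqref{eq:closed} and Lemma~\ref{lem:det}(i) give
\begin{equation}\label{eq:crude}
|w|+\|\hT\|_F+\|\Theta_*\|_F+|r|+F+\|\dd\hT\|\lesssim\sqrt N,\qquad|\widehat S_\cU|\lesssim N^{3/2}.
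\end{equation}

\subsection{A Self-Bounding Argument}

It remains to show that $F(y)=O(1)$ with high probability. This cannot be read off from \eqref{eq:closed}, because $\Pi$ and $\Gamma^{-1}$ control Frobenius norms and need not control spectral norms. We use unbiasedness instead. Lemma~\ref{lem:det} bounds the Jacobian of $\hT$ by $F$. Since $\hT$ is centered at $\Theta_*$, Gaussian concentration bounds $F$ by a constant plus a \emph{small} multiple of that Jacobian.

Let $\chi(y):=\max\{0,1-\operatorname{dist}(y,\Omega_2)\}$. This function is even and $1$-Lipschitz, with compact support in the interior of $\Omega_3$. On $\Omega_2$ it equals $1$, and its gradient vanishes almost everywhere there. Products with $\chi$ are extended by zero. Put
\[
\Delta:=\chi\,(\hT-\Theta_*).
\]
Taking $f=\chi$ in \eqref{eq:stein} shows that
\begin{equation}\label{eq:bias}
\E\Delta=-\E\,V^*J^T\nabla\chi,\qquad\text{so}\qquad\|\E\Delta\|_F\lesssim N^{-10}.
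\end{equation}

\begin{lemma}\label{lem:good}
There is a $c_4=c_4(\kappa)$ for which $\Pr\{y\notin\cA\}\le2N^{-10}$.
\end{lemma}
\begin{proof}
By \eqref{eq:crude}, $\Delta$ is Lipschitz with $\|\dd\Delta\|\lesssim\sqrt N$. So $\omega:=\Lq{\|\dd\Delta\|}$ is finite. We have $\dd\Delta[h]=\chi\,\dd\hT[h]+\langle\nabla\chi,h\rangle(\hT-\Theta_*)$, and the second term vanishes outside a negligible event. Lemma~\ref{lem:det}(i) thus gives
\begin{equation}\label{eq:loop}
\omega\lesssim1+\Lq{\chi F}.
\end{equation}
In the other direction,
\[
\chi F\le\|\Theta_*\|+|\Theta_*y|_\cV+|\chi w|_\cV+\|\Delta\|+|\Delta y|_\cV .
\]
We bound these terms in $L^q$, using $\gamma\lesssim1$. Below, $y'$ is an independent copy of $y$.

\emph{The first three terms.} We have $\|\Theta_*\|\le\kappa$, and so $\Lq{|\Theta_*y|_\cV}\lesssim1$ by (G2). The vector $\chi w$ is odd and hence centered. Its Jacobian has norm $O(\sqrt N)$ everywhere and $O(1)$ outside a negligible event. By (G1) and (G2), $\Lq{|\chi w|_\cV}\lesssim1$.

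\emph{The fourth term.} Given $y$, the matrix $\dd\Delta[y']$ is a Gaussian element of $\cH$ with covariance at most $\kappa\|\dd\Delta\|^2\,\mathrm{Id}$. By (G1), (G2), \eqref{eq:Z} and \eqref{eq:bias},
\[
\Lq{\|\Delta\|}\lesssim1+\zeta\omega .
\]

\emph{The fifth term.} The vector $\Delta(y)y$ is odd and hence centered. By (G1),
\[
\Lq{|\Delta y|_\cV}\lesssim\Lq{|\Delta(y)y'|_\cV}+\Lq{|(\dd\Delta[y'])\,y|_\cV}.
\]
Apply (G2) conditionally on $y$ to each summand. For the second one, use the seminorm $B\mapsto|By|_\cV$ on $\cH$. This gives
\[
\Lq{|\Delta y|_\cV}\lesssim\Lq{\|\Delta\|}+\Lq{\|\dd\Delta\|\,\Psi(y)} .
\]
The product $\|\dd\Delta\|\,\Psi(y)$ is $O(N^{3/2})$ everywhere, because $\dd\Delta=0$ off $\Omega_3$ and $\Psi(y)\lesssim|y|\lesssim N$ on $\Omega_3$. Outside a negligible event it is at most $c_3\zeta\|\dd\Delta\|$. So the fifth term also has $L^q$ norm $O(1+\zeta\omega)$.

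Altogether $\Lq{\chi F}\lesssim1+\zeta\omega$, and \eqref{eq:loop} becomes $\omega\lesssim1+\zeta\omega$. As $\omega$ is finite and $\zeta\le\sqrt{c_*}$ is small, we conclude that $\omega\lesssim1$. Hence $\Lq{\chi F}\le e^{-5}c_4$ for some $c_4=c_4(\kappa)$. Markov's inequality gives $\Pr\{\chi F>c_4\}\le e^{-5q}=N^{-10}$. Since $\chi=1$ on $\Omega_2$, Lemma~\ref{lem:cond} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{sec:ext}

The set $\cA$ depends only on $\cV$, $m$ and $\kappa$, and not on the law of $y$. By Lemma~\ref{lem:det}(ii) and (G5), the restrictions of $\hT$ and $\tau$ to $\cA$ have extensions $\tT$ and $\tilde\tau$ to $\R^{mN}$, with Lipschitz constants $O(1)$ and $O(\sqrt{D_\cU})$. After projecting their values onto suitable balls, we also have $\|\tT\|_F\lesssim\sqrt N$ and $|\tilde\tau|\lesssim N$ everywhere. Define
\[
\widetilde S_\cU:=\|Q\tT\|_F^2+\tilde\tau .
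\]
Part (a) is now Lemma~\ref{lem:good}. The matrices $\tT-\Theta_*$ and $\Delta$ agree on $\cA$ and have Frobenius norm $O(\sqrt N)$ everywhere. So part (b) follows from \eqref{eq:bias}.

For (c), take $f=\chi\hat\theta_\alpha$ in \eqref{eq:stein} and sum over $\alpha\in\cU$:
\[
\E[\chi\widehat S_\cU]+\E\langle Q\hT,V^*J^T\nabla\chi\rangle=S_\cU\,\E\chi+\langle Q\Theta_*,\E\Delta\rangle .
\]
By Lemma~\ref{lem:cond}, \eqref{eq:crude} and \eqref{eq:bias}, this gives $\E[\chi\widehat S_\cU]=S_\cU+O(1)$. The functions $\chi\widehat S_\cU$ and $\widetilde S_\cU$ agree on $\cA$ and are $O(N^{3/2})$ everywhere. Therefore
\begin{equation}\label{eq:meanS}
\E\widetilde S_\cU(y)=S_\cU+O(1).
\end{equation}

Let $Y(z):=\|Q\tT(z)\|_F$ and $\bar Y:=\E Y(y)$. By (G4), $Y(y)$ and each coordinate of $\tT(y)$ have variance $O(1)$. Together with (b), this gives $\bar Y^2\le\E Y(y)^2\lesssim S_\cU+D_\cU$. By (G4) again, with probability at least $1-4e^{-u}$, the bounds
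\[
|Y(z)-\bar Y|\lesssim\sqrt u,\qquad|\tilde\tau(z)-\E\tilde\tau(y)|\lesssim\sqrt{uD_\cU}
\]
hold at $z=y$. By Lipschitz continuity they then hold for all $z$ with $|z-y|\le\sqrt u$. For such $z$,
\[
|Y(z)^2-\E Y(y)^2|\le|Y(z)-\bar Y|^2+2\bar Y|Y(z)-\bar Y|+\Var Y(y)\lesssim u+\sqrt{u(S_\cU+D_\cU)} .
\]
With \eqref{eq:meanS}, this proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:list}}\label{sec:final}

Constants now depend on $\beta$. Fix a node $i$ and write $\cN=\cN(i)$. It suffices to show that $\cN$ beats every other candidate with probability at least $1-\eta/p$.

We first remove the modelling error by a coupling. There is a standard Gaussian vector $g$, independent of $(x_j)_{j\ne i}$, such that
\[
x_i=-K_{ii}^{-1}\sum_{j\in\cN}K_{ij}x_j+K_{ii}^{-1/2}g .
\]
Define $x_i^\circ$ by the same formula with $K^\circ$ in place of $K$, and put $x_j^\circ=x_j$ for $j\ne i$. The linear map from $(g,(x_j)_{j\ne i})$ to $x^\circ$ and its inverse both have norm $O(1)$. So the covariance of $x^\circ$ has spectrum in $[1/\kappa,\kappa]$ for some $\kappa=\kappa(\beta)$. This is the value of $\kappa$ that the method uses.

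Let $y$ consist of $x_i^\circ$ and any set of other components that includes $\cN$. The conditional law of $x_i^\circ$ shows that \eqref{eq:local} holds with $\Theta_*=[K_{ij}^\circ]_j$, where $K^\circ_{ij}:=0$ for non-neighbors. Our comparisons have $m\le2s+1\le3s$, so Proposition~\ref{prop:key} applies if $c_0=c_*/3$.

The difference $x_i-x_i^\circ$ is a linear image of $(g,(x_j)_{j\in\cN})$ under a matrix of spectral norm $O(1)$ and Frobenius norm $O(\delta)$. Here we use the bound $\|f(A)-f(A')\|_F\le\operatorname{Lip}(f)\|A-A'\|_F$ for symmetric matrices, with $f(v)=v^{-1}$ and $f(v)=v^{-1/2}$ on $[1/(2\beta),2]$. By (G4), there is a $c_5=c_5(\beta)\ge7$ such that
\[
\Pr\{|x-x^\circ|>\sqrt{c_5t}\}\le\eta/(2p).
\]

For a candidate $\cT\ne\cN$ put $\ell_1=|\cN\setminus\cT|$, $\ell_2=|\cT\setminus\cN|$ and $\ell=\ell_1+\ell_2$. At most $p^\ell$ candidates share a given value of $\ell$. Apply Proposition~\ref{prop:key}(c) with $u=c_5\ell t$ to both statistics in the comparison of $\cN$ with $\cT$. The total failure probability is at most
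\[
8\sum_{\ell\ge1}\big(pe^{-c_5t}\big)^\ell\le\frac\eta{2p},
\]
because $pe^{-c_5t}\le\eta/p^6\le\eta/(32p)$.

Suppose that none of these bad events occurs. The observed data then lie within distance $\sqrt u$ of the corresponding $y$. The energy of $\Theta_*$ on $\cT\setminus\cN$ is zero, and its energy on $\cN\setminus\cT$ is $S_\cT:=\sum_{j\in\cN\setminus\cT}\|K^\circ_{ij}\|_F^2$. Since $|\cU|\le\ell$, the inequality of arithmetic and geometric means gives, for a large enough $c_2=c_2(\beta)$,
\[
S(\cN,\cT)\ge\tfrac12S_\cT-\tfrac13\lambda\ell,\qquad S(\cT,\cN)\le\tfrac13\lambda\ell .
\]
Put $\mu:=N\rho^2/\beta^2$. Since $K_{ii}\succeq I/\beta$, every neighbor $j$ has $\|K_{ij}\|_F^2\ge\mu$. Choose $c_1$ so that \eqref{eq:suff} implies $\mu\ge16\lambda$ and $\mu\ge4\delta^2$. If $\ell_1\ge1$, then $\sqrt{S_\cT}\ge\sqrt{\ell_1\mu}-\delta\ge\frac12\sqrt{\ell_1\mu}$. So $S_\cT\ge4\lambda\ell_1$ in all cases. As $|\cN|-|\cT|=\ell_1-\ell_2$, the set $\cN$ wins \eqref{eq:duel} by a margin of at least
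\[
2\lambda\ell_1-\tfrac23\lambda\ell-\lambda(\ell_1-\ell_2)=\tfrac13\lambda\ell>0 .
\]
This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:list}, let the candidates be pairs $(\cT,k)$. Two pairs $(\cT,k)$ and $(\cT',l)$ with $\cT\ne\cT'$ are compared by \eqref{eq:duel} in the model $\cV_k+\cV_l$. Call a pair a winner if it beats every pair with a different set. All winners have the same set, and we output that set. If $\cV_k$ is valid for node $i$, the argument above shows that $(\cN,k)$ is a winner. The union bound acquires a factor $M$, which the new value of $t$ absorbs. \qed

\section{Proof of the Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\varepsilon^2:=N\rho^2$ and $a:=(\beta+1)/(2\beta)$. Under the null hypothesis, $K=aI$ and the graph is empty. Under the alternative, we choose one of $\lfloor p/2\rfloor$ disjoint pairs of nodes uniformly at random. We give that pair the precision matrix
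\[
a(I+E_A),\qquad E_A:=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},
\]
where $A\in\cV$ is random, with $\|A\|_F=\varepsilon$ and $\|A\|\le u$ for some $u\le b$. For the covariance version we use $C=\frac{\beta+1}2I$ under the null, and give the pair the covariance $\frac{\beta+1}2(I+E_A)$. In both versions Assumption~\ref{a3} holds, and the single edge has strength $\rho^2$ in both directions.

Let $R_A$ be the likelihood ratio of the pair with respect to the null. We claim that
\begin{equation}\label{eq:overlap}
\log\E_0[R_AR_{A'}]\le\langle A,A'\rangle+8u^2\varepsilon^2 .
\end{equation}
In the precision version, a Gaussian integral shows that the left side equals $\frac12[\varphi(A+A')-\varphi(A)-\varphi(A')]$, where $\varphi(X)=-\log\det(I-X^TX)$. For $\|X\|\le\frac12$ we have $\|X\|_F^2\le\varphi(X)\le(1+\|X\|^2)\|X\|_F^2$, and \eqref{eq:overlap} follows. In the covariance version, the left side equals
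\[
-\tfrac12\log\det(I-E_AE_{A'})=\sum_{k\ge1}\frac{\tr[(E_AE_{A'})^k]}{2k}.
\]
The first term is $\langle A,A'\rangle$. The remaining terms add up to at most $u^2\varepsilon^2$, since $|\tr X^k|\le\|X\|^{k-2}\|X\|_F^2$ for $k\ge2$.

Suppose that $D<\log p$, so that $\varepsilon^2\le\frac14\log p$. Take $A=\rho I$ and $u=\rho$. Then \eqref{eq:overlap} gives $\E_0R_A^2\le e^{2\varepsilon^2}\le\sqrt p$.

Suppose now that $D\ge\log p$, so that $\varepsilon^2\le\frac14\sqrt{D\log p}\le D$. Let $A=\varepsilon D^{-1/2}\sum_{k=1}^D\xi_kA_k$ with independent random signs $\xi_k$, and put $u:=b\varepsilon/\sqrt D\le b$. By (G3),
\[
\Pr\{\|A\|>u\}\le2Ne^{-b^2/(2\sigma)}\le\tfrac12 .
\]
We use the law of $A$ conditioned on $\|A\|\le u$. For two independent draws from this law, \eqref{eq:overlap} gives
\[
\E_{A,A'}\E_0[R_AR_{A'}]\le4\cosh(\varepsilon^2/D)^D\,e^{8b^2\varepsilon^4/D}\le4e^{\varepsilon^4/D}\le4\sqrt p .
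\]

Likelihood ratios of different pairs are independent under the null. In both cases, the $\chi^2$ divergence of the mixture from the null is therefore at most $4\sqrt p/\lfloor p/2\rfloor\le12/\sqrt p$. The total variation distance is then at most $\sqrt3\,p^{-1/4}$. A GMS method provides a test between the two hypotheses, so its worst-case error probability is at least $\frac12(1-\sqrt3\,p^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
Let $a$ be as above, and let $\phi_1,\dots,\phi_n$ be independent and uniform on $[0,2\pi)$. Starting from $K=aI$, give each pair $(x_1[k],x_2[k])$ with $k\le n$ the precision matrix
\[
a\begin{pmatrix}1+b\cos\phi_k&b\sin\phi_k\\b\sin\phi_k&1-b\cos\phi_k\end{pmatrix}.
\]
By Hoeffding's inequality, $\sum_k\sin^2\phi_k\ge n/4$ except with probability $e^{-n/8}$. In that case $N\rho_{12}^2$ and $N\rho_{21}^2$ are both at least $b^2n/8$.

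Averaged over $\phi_k$, the density of the pair at $z\in\R^2$ is proportional to
\[
\E_\phi\exp\big(-a(1+b\cos\phi)|z|^2/2\big).
\]
This is a mixture of Gaussian densities with the diagonal precision matrices $a(1+b\cos\phi)I_2$. So the data have exactly the same law as under a mixture of admissible processes with empty graph. Twice the worst-case error probability is therefore at least $1-e^{-n/8}$.
\end{proof}

\section*{Appendix}

We list the standard facts used above. Let $y$ be zero-mean Gaussian with covariance at most $\kappa I$, and let $y'$ be an independent copy. Let $\nu$ be a seminorm on a finite-dimensional space, and let $q\ge1$.

\begin{enumerate}
\item[(G1)] \emph{Maurey--Pisier inequality} \cite[Thm.~2.2]{Pisier}. If $f$ is locally Lipschitz and $f(y)$ is integrable, then
\[
\Lq{\nu(f(y)-\E f(y))}\le\tfrac\pi2\,\Lq{\nu(\dd f[y'])},
\]
where the derivative is taken at the point $y$.

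\item[(G2)] \emph{Comparison.} If $z_1,z_2$ are zero-mean Gaussian with covariances $\Sigma_1\preceq\Sigma_2$, then $\Lq{\nu(z_1)}\le\Lq{\nu(z_2)}$. This follows from Jensen's inequality, since $z_2$ has the law of $z_1$ plus an independent centered vector.

\item[(G3)] \emph{Matrix series} \cite[Thm.~1.5]{Tropp}. Let $M_k$ be fixed $n_1\times n_2$ matrices, and let
\[
v=\max\Big\{\Big\|\sum_kM_kM_k^T\Big\|,\ \Big\|\sum_kM_k^TM_k\Big\|\Big\}.
\]
For independent standard Gaussian variables or random signs $\xi_k$,
\[
\Pr\Big\{\Big\|\sum_k\xi_kM_k\Big\|\ge u\Big\}\le(n_1+n_2)e^{-u^2/(2v)} .
\]
If $n_1+n_2\le2N^2$ and $q\le2\log N$, integrating this tail shows that the spectral norm of the series has $L^q$ norm $O(\sqrt{v\log N})$.

\item[(G4)] \emph{Gaussian concentration} \cite{BLM}. If $f$ is real-valued and $c$-Lipschitz, then $\Var f(y)\le\kappa c^2$. Moreover $\Pr\{f(y)\ge\bar f+u\}\le e^{-u^2/(2\kappa c^2)}$ for $u>0$, where $\bar f$ is either the mean or a median of $f(y)$.

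\item[(G5)] \emph{Kirszbraun's theorem} \cite[2.10.43]{Federer}. A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.
\end{enumerate}

\end{document}
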